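\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\C{\mathcal C}
\newcommand\var{\operatorname{var}}
\let\le\leqslant
\let\ge\geqslant
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Coherent distributions: symmetric quadratic objectives beyond the Hilbert space bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two experts with a common prior $p$ report conditional probabilities $X_1,X_2$ of the same event. We maximize $\E f(X_1,X_2)$ for every symmetric quadratic polynomial $f$ and every $p\in(0,1)$. The nontrivial objectives are indexed by a number $\lambda>1$, and the known Hilbert space bound is attained only on countably many curves in the $(\lambda,p)$-plane. We prove that for all $\lambda>1$ and $p$, every optimal distribution is a mixture of ladders with fewer than $4\lambda+6$ points, and that two ladders suffice. This gives an exact finite-dimensional formula for the maximum. For fixed $p$ and $\lambda\to\infty$, we find the gap between the Hilbert space bound and the maximum explicitly, up to a factor $1+o(1)$. It is exponentially small and oscillates. For fixed $p<1/2$ and large $\lambda$ with $(2\lambda-1)p$ bounded away from the integers, the optimal distribution is unique and has exactly $2\lfloor(2\lambda-1)p\rfloor+5$ atoms.
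\end{abstract}

\section{Introduction}

Let $X$ take values in $\{0,1\}$, and let $X_i=\E[X|\mathcal F_i]$ for two sigma-algebras $\mathcal F_1,\mathcal F_2$. The law of such a pair $(X_1,X_2)$ is said to be \emph{coherent}. For $p\in(0,1)$, we write $\C_p$ for the set of coherent laws with $\E X=p$. One can think of $X_1,X_2$ as the forecasts of two differently informed experts who share the prior $p$.

To measure how far the forecasts can disagree, one maximizes $\int f\,d\mu$ over $\mu\in\C_p$. We consider
\begin{equation}\label{f}
f(x_1,x_2)=\alpha(x_1-x_2)^2+\beta(x_1+x_2-2p)^2 .
\end{equation}
Affine functions have constant integrals on $\C_p$, so this family accounts for all symmetric quadratic polynomials. Theorem~1.1 of \citet{K} gives the maximum when $\alpha<\max(0,2\beta)$. For the remaining parameters it gives the Hilbert space bound
\begin{equation}\label{hilbert}
\max_{\mu\in\C_p}\int f\,d\mu\le\frac{\alpha^2}{\alpha-\beta}\,p(1-p)
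\end{equation}
together with a criterion for equality. In terms of
\[
\lambda=\frac{\alpha-\beta}{\alpha},
\]
equality requires one of $\lambda$, $(2\lambda-1)p$, $(2\lambda-1)(1-p)$ to be an integer. The same paper also solves the case $\lambda=2$, which is covariance minimization, for all $p$. For almost all parameters, however, \eqref{hilbert} is strict, and the criterion determines neither the maximum nor the optimal distributions.

Convexity alone does not make the problem finite-dimensional. Extreme coherent distributions can have infinitely many atoms \citep{ABST,Zhu} or none at all \citep{COb}. Our first theorem shows that a bounded number of atoms is nevertheless enough for each objective \eqref{f}.

A \emph{chain} with $n$ points consists of positive masses $z_1,\dots,z_n$ with sum $1$ and alternating labels $\omega_i\in\{0,1\}$. Put $z_0=z_{n+1}=0$, continue the labels alternately, and let
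\[
t_i=\frac{\omega_iz_i+\omega_{i+1}z_{i+1}}{z_i+z_{i+1}},\qquad 0\le i\le n .
\]
Suppose that the point $i$ has probability $z_i$ and that $X=\omega_i$ there. Give one expert the partition $\{1\},\{2,3\},\dots$ and the other the partition $\{1,2\},\{3,4\},\dots$. Their forecasts at the point $i$ are $t_{i-1}$ and $t_i$, in some order. We call the chain, and the resulting coherent distribution, a \emph{ladder} if one of the sequences $(t_{2j})$, $(t_{2j+1})$ strictly increases and the other strictly decreases. These are ladder distributions in the sense of \citet{K}.

\begin{theorem}\label{th1}
Let $f$ be given by \eqref{f} and let $p\in(0,1)$. If $\alpha\le0$ or $\beta\ge0$, then
\[
\max_{\mu\in\C_p}\int f\,d\mu=\max(0,4\beta,\alpha+\beta)\,p(1-p).
\]
If $\alpha>0>\beta$, then every maximizer is a mixture of ladders with fewer than $4\lambda+6$ points each, and some maximizer is a mixture of at most two such ladders. In this case
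\[
\max_{\mu\in\C_p}\int f\,d\mu=\frac{\alpha^2}{\alpha-\beta}\Big(p(1-p)-\Delta(\lambda,p)\Big),
\]
where, with $\bar c=(2\lambda-1)p$,
\begin{equation}\label{formula}
\Delta(\lambda,p)=\max_{|c-\bar c|\le1/2}\ \min_{\substack{\text{ladders with}\\ n<4\lambda+6}}
\Big\{\sum_{i=1}^n z_i\big(\lambda(t_{i-1}+t_i)-\omega_i-c\big)^2-(c-\bar c)^2\Big\}.
\end{equation}
\end{theorem}

Formula \eqref{formula} is not a closed form, but it involves only finitely many rational functions. By the Tarski--Seidenberg theorem, for algebraic $\alpha,\beta,p$ the maximum is an algebraic number that can be computed exactly. The bound on $n$ has the right order: for $p=1/2$ and integer $2\lambda$, the optimal ladders have $2\lambda$ points.

Our second theorem evaluates the gap $\Delta$ for large $\lambda$. Replacing $X$ by $1-X$ shows that $\Delta(\lambda,p)=\Delta(\lambda,1-p)$, so we take $p\le1/2$. Write $\{\cdot\}$ for the fractional part, define binomial coefficients through the Gamma function, and put
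\begin{align*}
\tau&=\{\bar c\}, & K&=\frac{2p\lambda}{1-2p}, & M&=\frac{1-2p}{\lambda}\binom{\lambda-1}{\bar c}\Big/\binom{2\lambda-1}{\bar c} &&\text{if }p<\tfrac12,\\
\tau&=\{2\lambda\}, & K&=2\lambda, & M&=\frac{4^{-\lambda}}{4\lambda} &&\text{if }p=\tfrac12.
\end{align*}
Let $\chi(t)=Kt^2$ for $0\le t\le\frac1{2K}$ and $\chi(t)=t-\frac1{4K}$ for larger $t$.

\begin{theorem}\label{th2}
Fix $p\in(0,1/2]$. As $\lambda\to\infty$ through all real values,
\[
\Delta(\lambda,p)=(1+o(1))\,M\,\min\left\{\frac{2K^{\tau/2}(1-\tau/2)^2}{\Gamma(1+\tau/2)}\,\chi(\tau/2),\ \frac K2(1-\tau)^2\right\}.
\]
\end{theorem}

The right side vanishes exactly when $\tau=0$, which recovers the equality criterion for large $\lambda$. By Stirling's formula,
\begin{equation}\label{rate}
\log M=-\lambda\big(2H(p)-H(2p)\big)+O(\log\lambda),
\end{equation}
where $H(t)=-t\log t-(1-t)\log(1-t)$. Since $2H(p)>H(2p)$, the relative error in \eqref{hilbert} is exponentially small.

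Between consecutive equality cases we can also identify the optimal distribution.

\begin{theorem}\label{th3}
Fix $p\in(0,1/2)$ and $\varepsilon>0$. If $\alpha>0$, $\lambda$ is large enough, and $\varepsilon\le\{\bar c\}\le1-\varepsilon$, then the maximizer of $\int f\,d\mu$ over $\C_p$ is unique, and so is an exposed point. It is a single ladder, symmetric about the diagonal, with exactly $2\lfloor\bar c\rfloor+5$ points.
\end{theorem}

The ladders attaining \eqref{hilbert} at the two neighboring integer values of $\bar c$ have $2\lfloor\bar c\rfloor+1$ and $2\lfloor\bar c\rfloor+3$ points. Thus the optimal ladder in between is longer than both.

\paragraph{Related literature.}
Coherent distributions go back to \citet{DP} and \citet{DDM}, and recent work on sharp inequalities began with \citet{BP} and \citet{BPal}. The Hilbert space method is due to \citet{ABST} and \citet{C}. The closest work to ours is \citet{K}, whose ladders we use once in the proof of Proposition~\ref{finite}. The parametrization by chains comes from \citet{COa}, who showed that finitely supported extreme coherent distributions live on axial paths. That result puts no bound on the length of a path and does not say that a finite path is optimal.

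The dual problem below is that of \citet{ABS} and \citet{K}, and the former paper proves dual attainment for continuous objectives. We build a dual solution from chains, in the manner of the construction of potentials by \citet{R}. Differentiating a dual constraint to restrict what a signal can pool, as in Lemma~\ref{foc}, is an idea from single-receiver persuasion; see \citet{KCW} and the earlier pooling results of \citet{RS}.

\section{Dual functions and proof of Theorem~\ref{th1}}

We first turn the maximization into a least squares problem. Complementary slackness then splits each optimal distribution into paths, and we bound the length of these paths.

\subsection{Reduction to least squares}

Call $(X_1,X_2,X)$ a \emph{coherent triple} if $X\in\{0,1\}$ and $X_i=\E[X|X_i]$. The coherent distributions are exactly the laws of $(X_1,X_2)$ for such triples. The laws of coherent triples form a convex, weakly compact set, since they are defined by $\E[(X-X_i)\varphi(X_i)]=0$ for continuous $\varphi$.

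Let $\E X=p$, $U=\E(X_1-X_2)^2$ and $V=\var(X_1+X_2)$, so that $\E f=\alpha U+\beta V$. From $\operatorname{cov}(X,X_i)=\var X_i$ we get, for every real $\lambda$,
\begin{equation}\label{square}
\var\big(\lambda(X_1+X_2)-X\big)=p(1-p)-\lambda U+\lambda(\lambda-1)V .
\end{equation}
Taking $\lambda=1$ gives $U\le p(1-p)$. The errors $X-X_1$ and $X-X_2$ never have opposite signs, so
\[
0\le\E[(X-X_1)(X-X_2)]=p(1-p)-\tfrac14(3U+V).
\]
If $\beta\ge0$, it follows that
\[
\E f=(\alpha-3\beta)U+\beta(3U+V)\le\max(4\beta,\alpha+\beta)\,p(1-p).
\]
If $\alpha,\beta\le0$, then $\E f\le0$. The pairs $(p,p)$, $(X,X)$ and $(X,p)$ attain the three values in question. This proves the first part of Theorem~\ref{th1}.

From now on $\alpha>0>\beta$, so $\lambda>1$. By \eqref{square}, the gap in \eqref{hilbert} is $\alpha^2/(\alpha-\beta)$ times
\[
\Delta(\lambda,p):=\min\big\{\var\big(\lambda(X_1+X_2)-X\big):\ \text{coherent triples with }\E X=p\big\},
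\]
and we have to prove \eqref{formula} for this quantity.

Fix $c\in\R$. Define the residual $r_\omega(x,y)=\lambda(x+y)-\omega-c$, and let $R=r_X(X_1,X_2)$. We call $\E R^2$ the \emph{cost}. Put $\gamma_0=c$ and $\gamma_1=2\lambda-1-c$. For a chain, let
\begin{equation}\label{notation}
\begin{gathered}
u_i=|t_i-\omega_i|,\qquad c_i=\gamma_{\omega_i},\qquad \rho_i=\lambda(1-u_{i-1}+u_i)-c_i,\\
s_i=\lambda(u_{i-1}-u_{i+1})=1-\rho_i-\rho_{i+1}.
\end{gathered}
\end{equation}
Then $u_i=z_{i+1}/(z_i+z_{i+1})$, so $u_0=1$ and $u_n=0$. The residual at the point $i$ is $(-1)^{\omega_i}\rho_i$, so the cost is $\sum z_i\rho_i^2$. A chain is a ladder if all its \emph{steps} $s_1,\dots,s_{n-1}$ are positive.

Let $d=d(c)$ be the infimum of the cost over all chains, with no restriction on the length or on $\E X$. Call $(x,y,0)$ \emph{admissible} if $x,y\in[0,1)$, and $(x,y,1)$ admissible if $x,y\in(0,1]$. A coherent triple is almost surely admissible. The following lemma is proved in Appendix~\ref{appdual}.

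\begin{lemma}\label{dual}
There are Borel functions $g,h:[0,1]\to\R$, with $x(1-x)g(x)$ and $y(1-y)h(y)$ bounded, such that for all admissible $(x,y,\omega)$,
\[
S_\omega(x,y):=r_\omega(x,y)^2-d-(x-\omega)g(x)-(y-\omega)h(y)\ge0 .
\]
\end{lemma}

We have $\E|(X_1-X)g(X_1)|=2\,\E[X_1(1-X_1)|g(X_1)|]<\infty$, so $(X_1-X)g(X_1)$ has mean zero. The same holds for $h$. Hence $d$ is the minimal cost of a coherent triple. A coherent triple has cost $d$ if and only if it is concentrated on \emph{contact triples}, that is, admissible triples with $S_\omega(x,y)=0$.

\begin{lemma}\label{prior}
We have $\Delta(\lambda,p)=\max_c\{d(c)-(c-\bar c)^2\}$. If $c^*$ attains this maximum, then $|c^*-\bar c|\le\sqrt{d(c^*)}\le1/2$, and a coherent triple with $\E X=p$ attains $\Delta(\lambda,p)$ if and only if its cost for $c=c^*$ is $d(c^*)$.
\end{lemma}

\begin{proof}
If $\E X=p$, then $\E R^2=\var R+(c-\bar c)^2$. So $d(c)\le\Delta+(c-\bar c)^2$ for all $c$. The function
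\[
\Phi(q)=\min\big\{\E(\lambda(X_1+X_2)-X)^2:\ \E X=q\big\}
\]
is convex on $[0,1]$, and the minimal cost with prior $q$ is $\Phi(q)-2c(2\lambda-1)q+c^2$. If $2c(2\lambda-1)$ is a subgradient of $\Phi$ at $p$, this expression is smallest at $q=p$, and so $d(c)=\Delta+(c-\bar c)^2$. This proves the formula and the last assertion.

The one-point chains give $d(c)\le\min(\gamma_0^2,\gamma_1^2)$, which is less than $(c-\bar c)^2$ when $c\notin[0,2\lambda-1]$. Since $\Delta\ge0$, we get $t:=c^*/(2\lambda-1)\in[0,1]$. The constant forecasts $X_1=X_2=t$ now give $(c^*-\bar c)^2\le d(c^*)\le t(1-t)\le1/4$.
\end{proof}

\subsection{Paths of contact triples}

\begin{lemma}\label{foc}
If $(x,y_0,0)$ and $(x,y_1,1)$ are contact triples, then
\[
g(x)=2\lambda\big[(1-x)\,r_0(x,y_0)+x\,r_1(x,y_1)\big],
\]
and no other contact triple has first coordinate $x$. The same holds for the second coordinate and $h$.
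\end{lemma}

\begin{proof}
Admissibility gives $0<x<1$. In the function $\xi\mapsto(1-\xi)S_0(\xi,y_0)+\xi S_1(\xi,y_1)$ the terms containing $g$ cancel. It is therefore a polynomial, nonnegative on $(0,1)$ and zero at $x$. Its derivative at $x$ equals $2\lambda[(1-x)r_0(x,y_0)+xr_1(x,y_1)]-g(x)$, and this must vanish. The formula determines each of $y_0,y_1$ from the other, which gives uniqueness.
\end{proof}

A \emph{path} is a finite or infinite sequence of contact triples with alternating labels $\omega_i$, in which consecutive triples share the first and the second coordinate in turn. We denote by $t_i$ the coordinate shared by the triples $i$ and $i+1$; it lies in $(0,1)$. We require the unshared coordinate at each end of the sequence, if there is such an end, to lie in $\{0,1\}$. By admissibility it then equals the label of that triple.

The notation \eqref{notation} applies to paths. A finite path becomes a chain of cost $d$ when we set $z_{i+1}/z_i=u_i/(1-u_i)$. Conversely, every chain of cost $d$ gives a path. For each shared coordinate $t_i$, put
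\[
G_i=u_i\rho_{i+1}-(1-u_i)\rho_i .
\]

\begin{lemma}\label{local}
At every point $j$ of a path,
\begin{equation}\label{contact}
\rho_j^2-d=2\lambda\big[(1-u_{j-1})G_{j-1}-u_jG_j\big],
\end{equation}
where a term with zero coefficient is omitted. If $j$ is not an end point, then
\begin{equation}\label{rectangle}
0\le1-2\rho_j+2\lambda(G_{j-1}-G_j)\le2s_{j-1}s_j .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{foc}, the value of the relevant function $g$ or $h$ at $t_i$ is $-2\lambda G_i$ if $\omega_i=0$, and $2\lambda G_i$ if $\omega_i=1$. The contact condition at $j$ is then \eqref{contact}.

The points $j-1$ and $j+1$ have the same label $\omega=1-\omega_j$ and are opposite corners of an axis-parallel rectangle. The function $S_\omega$ vanishes at both. Its only term depending on both variables is $2\lambda^2xy$. Hence its values at the other two corners, which are admissible, add up to
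\[
2\lambda^2(t_j-t_{j-2})(t_{j-1}-t_{j+1})=2s_{j-1}s_j .
\]
One of these corners is the point $j$. There $S_\omega=S_\omega-S_{\omega_j}=1-2\rho_j+2\lambda(G_{j-1}-G_j)$. Both values are nonnegative, so \eqref{rectangle} follows.
\end{proof}

\begin{proposition}\label{finite}
Every path is finite, and all its steps are positive.
\end{proposition}

\begin{proof}
We claim that no $(x,y)\in[0,1]^2$ with $0<x+y<2$ satisfies
\begin{equation}\label{stagnation}
(r-\omega)^2-d=2\lambda\big[(x-\omega)(r-x)+(y-\omega)(r-y)\big],\qquad\omega=0,1,
\end{equation}
where $r=r_0(x,y)$. Suppose otherwise, and let $t=(x+y)/2$. Adding the two equations with weights $1-t$ and $t$ gives
\[
(1-t)r^2+t(r-1)^2-d=-\lambda(x-y)^2\le0 .
\]
So the constant forecasts $X_1=X_2=t$ have minimal cost, and therefore $\Delta(\lambda,t)=t(1-t)$.

We may assume $t\le1/2$. Take a positive integer $N$ with $\lambda':=(N/t+1)/2>\lambda$, and note that $\lambda'>N$. Following \citet{K}, consider the ladder with points $(j,N-j)/\lambda'$, $0\le j\le N$, labeled $0$, and $(j,N+1-j)/\lambda'$, $1\le j\le N$, labeled $1$. It satisfies $\lambda'(X_1+X_2)=X+N$, so its prior is $N/(2\lambda'-1)=t$. It gives $\Delta(\lambda,t)\le(1-\lambda/\lambda')^2\,t(1-t)<t(1-t)$. This contradiction proves the claim.

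If $s_i=0$, then the triples $i$ and $i+1$ have the same coordinates $(x,y)\in(0,1)^2$, and Lemma~\ref{foc} gives \eqref{stagnation}. So no step vanishes, and by \eqref{rectangle} all steps have the same sign. Thus one coordinate increases along the path and the other decreases.

If the path were infinite in some direction, its points would converge to a limit $(x,y)$. The opposite monotonicity gives $0<x+y<2$. Passing to the limit in Lemma~\ref{foc} and in the contact conditions gives \eqref{stagnation} again. So the path is finite. Number its points $1,\dots,n$. If $n\ge2$, then $s_1=\lambda(1-u_2)>0$, and all steps are positive.
\end{proof}

We can therefore call paths \emph{optimal ladders} for $c$. Note that \eqref{notation} and \eqref{contact} generate such a ladder recursively from $\omega_1$, $u_1$ and $d$. For given $c$, $n$ and $\omega_1$, this leaves two equations in the two unknowns $u_1,d$, namely $u_n=0$ and \eqref{contact} for $j=n$.

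\subsection{Bound on the number of points}

The steps of a ladder add up to less than $2\lambda$. We show that their average cannot be much below $1/2$.

\begin{proposition}\label{length}
An optimal ladder has $n<4\lambda+6$ points.
\end{proposition}

\begin{proof}
We may assume $n>10$. Put $a_i=\lambda u_{i+1}$ and $b_i=\lambda(1-u_{i-1})$, so that $a_i+b_i+s_i=\lambda$. For $2\le i\le n-2$ we have
\[
G_{i-1}=\rho_i-(1-u_{i-1})(1-s_{i-1}),\qquad G_{i+1}=u_{i+1}(1-s_{i+1})-\rho_{i+1}.
\]
Adding the upper bounds \eqref{rectangle} for $j=i$ and $j=i+1$ therefore gives
\begin{equation}\label{steps}
b_i(s_{i-1}-s_i)+a_i(s_{i+1}-s_i)\le s_i(s_{i-1}+s_i+s_{i+1}-2).
\end{equation}
If $s_{i-1}\ge s_i$, we can drop the first term and rearrange:
\begin{equation}\label{descent}
(a_i-s_i)(s_i-s_{i+1})\ge s_i(2-s_{i-1}-2s_i).
\end{equation}

For $2\le i\le n-1$, let $e_i=s_{i-1}+s_i$, and call $i$ \emph{short} if $e_i<1$. Consider a short $i$ with $s_{i-1}\ge s_i$. Let $j\le n-1$ be the largest index with $s_{i-1}\ge s_i\ge\dots\ge s_j$. For $i\le l\le j$ we have $2-s_{l-1}-2s_l>1/2$.

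First, $a_j<s_j$. If $j=n-1$, this holds because $a_j=0$. Otherwise $s_{j+1}>s_j$, and it follows from \eqref{descent} at $j$.

Second, $j\le i+1$. Otherwise $l=j-2\ge i$ satisfies $a_l=s_j+a_j<2s_l$. The left side of \eqref{descent} at $l$ is then at most $s_l^2<s_l/2$, while the right side exceeds $s_l/2$.

Assign $i$ to the index $k=j+1\in\{i+1,i+2\}$. If $k\le n-2$, then
\begin{equation}\label{charge}
s_k-1\ge1-e_i\qquad\text{and}\qquad s_{k+1}<s_{k-1}.
\end{equation}
Indeed, the left side of \eqref{steps} at $j$ is nonnegative, so $s_k\ge2-e_j\ge2-e_i$. Also $s_{k+1}\le\lambda u_k=a_j<s_j$. The values $k=n-1$ and $k=n$ cannot both occur, as they require $s_{n-1}>s_{n-2}$ and $s_{n-1}\le s_{n-2}$, respectively. So at most two short indices have $k>n-2$, and we discard them.

Treat the short indices with $s_{i-1}<s_i$ in the same way after reversing the ladder. All but at most two are assigned to an index $k\in[2,n-2]$ with $s_k-1\ge1-e_i$ and $s_{k-1}<s_{k+1}$. By \eqref{charge}, no $k$ receives indices of both kinds, so each $k$ receives at most two. Therefore
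\[
\sum_{i=2}^{n-1}(1-e_i)_+\le4+2\sum_{k=2}^{n-2}(s_k-1)_+\le4+\sum_{i=2}^{n-1}(e_i-1)_+ .
\]
It follows that
\[
n-6\le\sum_{i=2}^{n-1}e_i\le2\sum_{i=1}^{n-1}s_i=2\lambda(u_0+u_1-u_{n-1}-u_n)<4\lambda .\qedhere
\]
\end{proof}

\subsection{Optimal distributions}

\begin{proof}[Proof of Theorem~\ref{th1}]
Fix $c$ and a coherent triple of cost $d(c)$. For almost every value $x\in(0,1)$ of $X_1$, the conditional law given $X_1=x$ lives on contact triples and charges both labels. By Lemma~\ref{foc}, it consists of exactly two atoms, with masses $1-x$ and $x$. The map exchanging these atoms is measurable, and it preserves null sets because both masses are positive. The same is true for $X_2$.

Applying the two exchanges in turn, we see that almost surely $(X_1,X_2,X)$ lies on a path $L$, which is unique as a set of triples. By Propositions~\ref{finite} and~\ref{length}, it is an optimal ladder with fewer than $4\lambda+6$ points.

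On the event $\{0<X_i<1\}$, the path $L$ is a function of $X_i$, and off this event $X=X_i$. Hence $\E[X|X_i,L]=X_i$. Conditionally on $L$, consecutive points therefore have masses in the ratio $(1-u_j):u_j$. So the law of the triple is a mixture of optimal ladders.

In particular, $d(c)$ is attained by a ladder with $n<4\lambda+6$, and Lemma~\ref{prior} gives \eqref{formula}. Taking $c=c^*$ shows that every maximizer is a mixture of such ladders. Their priors average to $p$, so one of them has prior at most $p$ and one has prior at least $p$. A suitable mixture of these two has prior $p$ and cost $d(c^*)$, and is thus a maximizer.
\end{proof}

\section{The gap in the Hilbert space bound}

For large $\lambda$, an optimal ladder has almost no residual away from its two ends. We compute the cost of each end and then balance the two.

In this section $p\in(0,1/2]$ is fixed and $\lambda\to\infty$. Implied constants may depend on $p$, and $A\sim A'$ means $A=(1+o(1))A'$. If $p<1/2$, we allow any $c$ with $|c-\bar c|\le1/2$ and set $(\ell,\kappa)=(2,1-2p)$. If $p=1/2$, we take $c=\bar c=\lambda-1/2$ and set $(\ell,\kappa)=(1,1/8)$. Let
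\[
B(t)=\binom{\lambda-1}{t},\qquad Z=\binom{2\lambda-1}{c},\qquad M=\frac{\kappa B(c)}{\lambda Z},\qquad\tau=\{2c/\ell\}.
\]
For $c=\bar c$, these are the $M$ and $\tau$ of the introduction; for $p=1/2$ this follows from the duplication formula. The estimate \eqref{rate} holds for all the allowed $c$.

\subsection{Flat sequences and blocks}

Write $v_i=\lambda u_i$. Call an index $i$ \emph{marked} if $c_i=c$. Thus the indices labeled $0$ are marked when $p<1/2$, and all indices are marked when $p=1/2$. The \emph{level} of a marked index is $\eta_i=2v_i/\ell$. By \eqref{notation},
\begin{equation}\label{level}
\eta_{i+\ell}=\eta_i-1+\tfrac2\ell(\rho_{i+1}+\dots+\rho_{i+\ell}).
\end{equation}

A \emph{flat sequence} is a two-sided solution of $\lambda-\hat v_{i-1}+\hat v_i=c_i$, that is, a sequence with zero residuals. Let $m$ be its marked index with level $\theta\in[0,1)$. Let $m'$ be its marked index with reversed level $\theta':=2(\lambda-\hat v_{m'-1})/\ell\in[0,1)$. Then
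\begin{equation}\label{phases}
\theta+\theta'+(m-m')/\ell=2c/\ell .
\end{equation}
So $\theta+\theta'\in\{\tau,1+\tau\}$, and every such pair of \emph{phases} $\theta,\theta'\in[0,1)$ occurs. The indices $m'+\ell\le i\le m-\ell$ form the \emph{core}. We give them the weights
\[
\hat z_i=B(\lambda-\hat v_{i-1})\,B(\hat v_i)/Z .
\]
The following estimates are proved in Appendix~\ref{appflat}. They apply equally to the reversed sequence.

\begin{lemma}\label{flat}
Let $k$ be an index with $\hat v_k=c_k/2+O(1)$. Uniformly over flat sequences:
\begin{enumerate}
\item[(a)] On the core, $\hat z_{i+1}/\hat z_i=\hat v_i/(\lambda-\hat v_i)$ and $\sum\hat z_i\sim1$. Also $\hat z_k\asymp\lambda^{-1/2}$, and the indices with $|i-k|>\lambda^{2/3}$ have total weight $o(1)$.
\item[(b)] $\displaystyle\hat z_{m-\ell}\sim\frac{\lambda M}{\kappa}\frac{K^{1+\theta}}{\Gamma(2+\theta)}$ and $\displaystyle\sum_{i=k}^{m-\ell}\frac1{\hat z_i}=O\big(M^{-1}\lambda^{-2-\theta}\big)$.
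\item[(c)] For $k\le i\le m-\ell$ we have $\frac12\le\hat v_i\le\lambda-\frac12$, and the sum of $1/\hat v_i+1/(\lambda-\hat v_i)$ over these $i$ is $O(\log\lambda)$.
\end{enumerate}
\end{lemma}

Now let $i$ be a marked point of a chain, with $0<\eta_i\le3$. The \emph{block} after $i$ consists of the points $i+1,\dots,i+\ell$. We have $z_{i+1}=z_iv_i/(\lambda-v_i)\sim z_i\ell\eta_i/(2\lambda)$. If $|\rho_{i+1}|>1$, then the point $i+1$ alone costs at least $\kappa z_i\eta_i/\lambda$.

Suppose that $|\rho_{i+1}|\le1$. If $\ell=2$, then $u_{i+1}=1-2p+O(1/\lambda)$. So for both values of $\ell$ the point $i+\ell$ exists, and
\begin{equation}\label{blockmass}
z_{i+\ell}\sim z_i\eta_i/K .
\end{equation}
Put $\sigma=1-\eta_i+\eta_{i+\ell}$. By \eqref{level}, the cost of the block is
\begin{equation}\label{block}
\sum_{j=i+1}^{i+\ell}z_j\rho_j^2\sim\frac{z_i\eta_i}{\lambda}\,(\kappa\sigma^2+Q),
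\qquad
Q=\begin{cases}0,&\ell=1,\\ (\rho_{i+2}-2p\sigma)^2/(2p),&\ell=2.\end{cases}
\end{equation}

We will see that an end with phase $\theta$ costs about $Mw(\theta)$, where
\[
w(\theta)=\frac{K^\theta}{\Gamma(1+\theta)}\min_{0\le\eta\le1}\big\{K(\eta-\theta)^2+\eta(1-\eta)^2\big\}.
\]
Taking $\eta=\theta$ shows that $w(\theta)\le K^\theta(1-\theta)^2$. Let $W$ be the infimum of $w(\theta)+w(\theta')$ over pairs of phases. Appendix~\ref{appphase} proves the next lemma.

\begin{lemma}\label{phase}
Uniformly in $\tau\in[0,1)$, the number $W$ is $1+o(1)$ times the minimum in Theorem~\ref{th2}. If $\tau$ stays away from $0$ and $1$, and a pair of phases satisfies $w(\theta)+w(\theta')\sim W$, then $\theta+\theta'=\tau$ for large $\lambda$, and $\theta=\tau/2+o(1/\log\lambda)$.
\end{lemma}

\subsection{Upper bound}\label{upper}

Take the core of a flat sequence with phases $\theta,\theta'$, and let $\eta$ attain the minimum in $w(\theta)$. After the point $m-\ell$, whose level is $1+\theta$, attach a block ending at level $\eta$. If $\eta>0$, attach a second block ending at level $0$. In both blocks choose $Q=0$; then $|\rho_{i+1}|\le|\sigma|\le1$. Do the same at the other end.

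By Lemma~\ref{flat}, \eqref{blockmass} and \eqref{block}, the total mass is $1+o(1)$, and the normalized chain has cost $D\sim M(w(\theta)+w(\theta'))$. Hence
\begin{equation}\label{apriori}
d(c)\le(1+o(1))MW=O(M\lambda^{1/2}).
\end{equation}

Let $c=\bar c$. The prior $q$ of this chain may differ from $p$. Its residual vanishes outside a set of probability $o(1)$, so the Cauchy--Schwarz inequality gives $(2\lambda-1)|q-p|=|\E R|=o(\sqrt D)$. We can therefore make the prior equal to $p$ by multiplying the masses labeled $1$ by a factor $1+o(\sqrt D/\lambda)$ and normalizing. This changes each $t_i$ by $o(\sqrt D/\lambda)$ and each residual by $o(\sqrt D)$. The new cost is $(1+o(1))D$, and so
\begin{equation}\label{upperdelta}
\Delta(\lambda,p)\le(1+o(1))MW .
\end{equation}

\subsection{Lower bound and proof of Theorem~\ref{th2}}\label{lower}

Take any optimal ladder for $c$. It has $n=O(\lambda)$ points, and its cost $d$ is exponentially small by \eqref{apriori}. Since $|\E R|\le\sqrt d$, its prior is $p+o(1)$.

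\emph{The center.} The sums $u_i+u_{i+1}$ strictly decrease, and $z_{i+2}\le z_i$ if and only if $u_i+u_{i+1}\le1$. Let $k$ be the first index with $u_k+u_{k+1}\le1$. Then $z_k$ and $z_{k+1}$ are the largest masses with their respective labels, so both are at least a constant times $1/\lambda$. Hence $\rho_k,\rho_{k+1}=o(1)$ and $s_k=1+o(1)$. From
\[
v_{k-1}+v_k>\lambda\ge v_{k-1}+v_k-s_k
\]
we get $\lambda-v_{k-1}=v_k+O(1)$, and so $v_k=c_k/2+O(1)$. Take the flat sequence with $\hat v_k=v_k$, and let $m,m',\theta,\theta'$ be as above.

\emph{The core.} We show by induction that for $k\le i\le m-\ell$ the point $i$ exists and $|v_i-\hat v_i|\le\lambda^{-1/5}$. Suppose this holds for the indices from $k$ to $i-1$. By Lemma~\ref{flat}(c), $v_{i-1}>0$, so the point $i$ exists, and
\[
\frac{z_j}{z_k}=\big(1+O(\lambda^{-1/5}\log\lambda)\big)\frac{\hat z_j}{\hat z_k},\qquad k\le j\le i .
\]
Since $v_i-\hat v_i=\rho_{k+1}+\dots+\rho_i$, the Cauchy--Schwarz inequality and Lemma~\ref{flat}(b) give
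\begin{equation}\label{drift}
(v_i-\hat v_i)^2\le d\sum_{j=k}^i\frac1{z_j}=O\Big(\frac{\hat z_k}{z_k}\cdot\frac{d}{M\lambda^{2+\theta}}\Big)=O(1/\lambda).
\end{equation}
This completes the induction. The same argument applies to the left of $k$, starting from $\hat v_{k-1}-v_{k-1}=\rho_k$.

The mass $z_{m-\ell}$ is exponentially small, and $z_{m-\ell+1}<z_{m-\ell}$. All later masses are smaller still, because $z_{i+2}\le z_i$ for $i\ge k$. The left side is similar. So the core has mass $1-o(1)$, and Lemma~\ref{flat}(a) gives $z_i\sim\hat z_i$ uniformly on the core. By \eqref{drift}, the error $\zeta=\eta_{m-\ell}-1-\theta$ satisfies
\begin{equation}\label{zeta}
MK^{1+\theta}\zeta^2=O(d/\lambda).
\end{equation}

\emph{The ends.} We have $z_{m-\ell+1}\asymp M\lambda^{1+\theta}$, so $\rho_{m-\ell+1}=o(1)$ by \eqref{apriori}. By \eqref{block}, the block after $m-\ell$ costs at least
\begin{equation}\label{first}
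(1-o(1))\frac{MK^{1+\theta}}{\Gamma(1+\theta)}\,(\eta_m-\theta-\zeta)^2 .
\end{equation}
In particular, $\eta_m=\theta+o(1)$. By \eqref{blockmass}, $\kappa z_m/\lambda\sim MK^\theta/\Gamma(1+\theta)$. Whether or not $|\rho_{m+1}|\le1$, the points after $m$ therefore cost at least
\begin{equation}\label{second}
(1-o(1))\frac{MK^{\theta}}{\Gamma(1+\theta)}\,\eta_m(1-\eta_m)_+^2 .
\end{equation}
This is trivially true if $\eta_m=0$.

Add \eqref{first} and \eqref{second}, and use \eqref{zeta} with the inequality $(A-\zeta)^2\ge(1-\lambda^{-1/2})A^2-\lambda^{1/2}\zeta^2$. The points to the right of the core cost at least $(1-o(1))Mw(\theta)-o(d)$. Together with the left end, this gives
\begin{equation}\label{lowerd}
d(c)\ge(1-o(1))\,M\big(w(\theta)+w(\theta')\big)\ge(1-o(1))MW .
\end{equation}
Since $\Delta(\lambda,p)\ge d(\bar c)$, Theorem~\ref{th2} follows from \eqref{upperdelta}, \eqref{lowerd} and Lemma~\ref{phase}.\qed

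\subsection{Optimal distribution and proof of Theorem~\ref{th3}}

Now $\ell=2$, $c=c^*$, and constants may also depend on $\varepsilon$. By Lemma~\ref{prior} and \eqref{apriori}, $c-\bar c=o(1)$. So $\lfloor c\rfloor=\lfloor\bar c\rfloor$, and $\tau$ stays away from $0$ and $1$. Take an optimal ladder and keep the notation of Section~\ref{lower}. By \eqref{apriori}, \eqref{lowerd} and Lemma~\ref{phase},
\begin{equation}\label{half}
\theta+\theta'=\tau,\qquad\theta=\tau/2+o(1/\log\lambda),\qquad d\asymp M\lambda^{\theta}.
\end{equation}

\emph{The number of points.} The bound \eqref{second} and its mirror image are each $\sim d/2$, so both are asymptotically attained. By the discussion of blocks, this forces $|\rho_{m+1}|\le1$, $v_{m+2}=o(1)$ and $\rho_{m+2}=2p(1-\theta)+o(1)$.

Let $j=m+2$, and suppose that $j<n$. Then $z_{j+1}=O(z_jv_j/\lambda)$. Also $z_{j+2}=O(z_{j+1})$, since $u_{j+1}<u_{j-1}=1-2p+o(1)$. The later masses are smaller, so $\sum_{i>j}z_i=O(z_jv_j)$. Delete all points after $j$. This replaces $\rho_j$ by $\rho_j-v_j$. The sum $\sum z_i(\rho_i^2-d)$, which was zero, becomes at most
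\[
-z_jv_j(2\rho_j-v_j)+O(d\,z_jv_j)<0 .
\]
This contradicts the definition of $d$. Hence $n=m+2$, and likewise $m'=3$. By \eqref{phases} and \eqref{half}, $n=2\lfloor\bar c\rfloor+5$. Both end points are labeled $0$.

\emph{Uniqueness.} Let $z$ and $\tilde z$ be two optimal ladders. They have the same length and labels. Also $\tilde z_i\asymp z_i$ for all $i$, by \eqref{half}, \eqref{drift}, Lemma~\ref{flat}(c) and the formulas for the masses in a block. Put $\delta_i=\tilde v_i-v_i$, so that $\delta_0=\delta_n=0$, and let
\[
\mathcal E=\sum_{i=1}^n\tilde z_i(\delta_i-\delta_{i-1})^2 .
\]
Substitute $\tilde\rho_i=\rho_i+\delta_i-\delta_{i-1}$ and \eqref{contact} into $\sum\tilde z_i(\tilde\rho_i^2-d)=0$. After regrouping, we get
\[
\mathcal E+\frac2\lambda\sum_{i=1}^{n-1}(\tilde z_i+\tilde z_{i+1})\,\delta_i\big[(\lambda-\tilde v_i)\rho_i-\tilde v_i\rho_{i+1}+\lambda G_i\big]=0 .
\]
The bracket equals $-(\rho_i+\rho_{i+1})\delta_i$. With $J_i=z_i\rho_i$, this reads
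\begin{equation}\label{energy}
\mathcal E=\sum_{i=1}^{n-1}P_i\delta_i^2,\qquad
P_i=2\,\frac{\tilde z_i+\tilde z_{i+1}}{z_i+z_{i+1}}\Big(\frac{J_i}{\lambda-v_i}+\frac{J_{i+1}}{v_i}\Big).
\end{equation}

We next estimate $J_i$. Multiplying \eqref{contact} by $z_j$ and summing over $j>i$ gives
\[
T_i:=\sum_{j>i}z_j(\rho_j^2-d)=2\lambda z_iu_iG_i .
\]
Since $J_{i+1}-J_i=(z_i+z_{i+1})G_i$, we obtain
\[
J_{i+1}-J_i=\frac{T_i}2\Big(\frac1{v_i}+\frac1{\lambda-v_i}\Big).
\]
Let $k\le i\le m$. The two outer blocks each cost $\sim d/2$, so $T_i=d\big(\frac12-\sum_{j>i}z_j+o(1)\big)$. By Lemma~\ref{flat}(a), $T_i\sim d/2$ for $i>k+\lambda^{2/3}$. For marked $i$ we have $v_i=\theta+(m-i)/2+o(1)$. For unmarked $i$ we have $v_i\asymp\lambda$, and $\lambda-v_i\asymp\lambda$ in both cases. Starting from $J_{m+1}=O(d)$ and summing, we find
\[
J_i=-\frac d4\log(m+2-i)+o(d\log\lambda),\qquad k\le i\le m+1 .
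\]
The mirror image holds to the left of $k$. Let $P^+$ and $P^-$ be the sums of the positive and negative parts of $P_i$ over $2\le i\le n-2$. It follows that
\[
P^+=o(d\log^2\lambda),\qquad P^-\asymp d\log^2\lambda .
\]

Let $\delta$ be the minimum of $|\delta_i|$ over $2\le i\le n-2$, and let $\Omega$ be the oscillation of $\delta_i$ over the same range. By the Cauchy--Schwarz inequality, Lemma~\ref{flat}(b) and $z_{m-1}\asymp z_m\asymp\lambda d$,
\[
\Omega^2\le\mathcal E\sum_{i=3}^{n-2}\frac1{\tilde z_i}=O\Big(\frac{\mathcal E}{\lambda d}\Big).
\]
Since $\delta^2\le\delta_i^2\le2\delta^2+2\Omega^2$ in this range, for large $\lambda$ we have
\[
\sum_{i=2}^{n-2}P_i\delta_i^2\le(2P^+-P^-)\delta^2+2P^+\Omega^2\le\mathcal E/4 .
\]
Finally, $P_{n-1}=O(\tilde z_n/\lambda)$ and $\tilde z_n\delta_{n-1}^2\le\mathcal E$, so the term $i=n-1$ in \eqref{energy} is $O(\mathcal E/\lambda)$. The same holds for $i=1$. Thus $\mathcal E\le\mathcal E/2$, and $z=\tilde z$.

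The reverse of an optimal ladder is optimal, so $z_i=z_{n+1-i}$. As $n$ is odd, reversal exchanges the experts. The ladder therefore defines a single distribution, symmetric about the diagonal. Every maximizer is a mixture of optimal ladders for $c^*$, so it equals this distribution.\qed

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{dual}}\label{appdual}

For $u\in[0,1]$ and $\omega\in\{0,1\}$, let $A_\omega(u)$ be the infimum of
\[
\big(\rho_1+\lambda(1-u)\big)^2-d+\sum_{i\ge2}\frac{z_i}{z_1}(\rho_i^2-d)
\]
over all chains with $\omega_1=\omega$. The definition of $d$ gives $A_\omega(1)\ge0$. The expressions above are uniformly Lipschitz in $u$, so $A_\omega$ is finite and Lipschitz. For $u'\in[0,1)$ we have
\begin{equation}\label{bellman}
A_\omega(u)\le\big(\lambda(1-u+u')-\gamma_\omega\big)^2-d+\frac{u'}{1-u'}A_{1-\omega}(u').
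\end{equation}
For $u'=0$ this comes from the one-point chain. For $u'>0$, put a new first point in front of an arbitrary chain, with mass chosen so that $u_1=u'$.

On $(0,1)$, define
\[
g(x)=-\frac{A_1(x)}{1-x},\qquad h(y)=\frac{A_0(1-y)}{y},
\]
and let both functions vanish at $0$ and $1$. Then \eqref{bellman} with $(\omega,u,u')=(0,1-y,x)$ gives $S_0(x,y)\ge0$, and with $(\omega,u,u')=(1,x,1-y)$ it gives $S_1(x,y)\ge0$. In the boundary cases $u=1$, we also use $A_\omega(1)\ge0$.\qed

\subsection{Proof of Lemma~\ref{flat}}\label{appflat}

(a) The formula for the ratio follows from $B(\lambda-v)=B(v-1)=B(v)\,v/(\lambda-v)$ and $\hat v_{i+1}=\hat v_{i-1}-1$.

For a fixed label $\omega$, we have $Z\hat z_i=B(\gamma_\omega/2+t)B(\gamma_\omega/2-t)$, where $t=\hat v_i-\gamma_\omega/2$ runs through a progression with difference $1$. This function of $t$ is even and log-concave. For $t=O(\sqrt\lambda)$, Stirling's formula shows that it is
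\[
(1+o(1))\binom{2\lambda-2}{\gamma_\omega}\frac{1}{\sqrt{\pi\lambda p(1-p)}}\exp\Big(-\frac{t^2}{\lambda p(1-p)}\Big).
\]
Log-concavity bounds the tails by an exponential in $|t|/\sqrt\lambda$. So the sum over the core indices labeled $\omega$ is $\sim\binom{2\lambda-2}{\gamma_\omega}$, and it is concentrated on the scale $\sqrt\lambda$. Pascal's rule gives $\binom{2\lambda-2}{\gamma_0}+\binom{2\lambda-2}{\gamma_1}=Z$, and both terms are of order $Z$.

(b) A marked index of bounded level $\eta$ has weight $B(c-v)B(v)/Z$, where $v=\ell\eta/2$. We have $B(v)\sim\lambda^v/\Gamma(1+v)$. If $p<1/2$, then $B(c-v)/B(c)\sim(2p/(1-2p))^v$. If $p=1/2$, then
\[
\frac{B(c-v)}{B(c)}=\frac{B(v-\frac12)}{B(-\frac12)}\sim\frac{\lambda^v\sqrt\pi}{\Gamma(v+\frac12)},
\]
and we apply the duplication formula. In both cases the weight is
\[
(1+o(1))\frac{\lambda M}\kappa\frac{K^\eta}{\Gamma(1+\eta)} .
\]
This gives $\hat z_{m-\ell}$. The last $\ell$ indices of the core have weights of order $M\lambda^{2+\theta}$, and the $\ell$ indices before them have weights of order $M\lambda^{3+\theta}$. By log-concavity and (a), the remaining $O(\lambda)$ indices from $k$ on have weights at least of the latter order. This gives the bound on the sum.

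(c) In this range $\hat v_i\le(1-p)\lambda+O(1)$. At marked indices, $\hat v_i$ runs through a progression with difference $\ell/2$ and least term $\ell(1+\theta)/2\ge1/2$. Unmarked indices occur only for $p<1/2$, and there $\hat v_i\ge(1-2p)\lambda-O(1)$.\qed

\subsection{Proof of Lemma~\ref{phase}}\label{appphase}

Note that $\chi(\theta)=\min_{\eta\ge0}\{K(\eta-\theta)^2+\eta\}$. We first show that, uniformly in $\theta\in[0,1)$,
\begin{equation}\label{wasym}
w(\theta)\sim\frac{(1-\theta)^2}{\Gamma(1+\theta)}\,K^\theta\chi(\theta).
\end{equation}
It suffices to consider sequences along which $\theta$ converges. The minimizers in $w$ and in $\chi$ lie within $K^{-1/2}$ of $\theta$. If $\lim\theta<1$, both satisfy $1-\eta\sim1-\theta$, and \eqref{wasym} follows. If $\theta\to1$, the minimizer in $w$ satisfies $|\eta-\theta|\le K^{-1/2}(1-\theta)$. The minimum is then $\sim(1-\theta)^2$, while $\chi(\theta)\to1$.

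The pairs $\theta=\theta'=\tau/2$ and $\theta=\theta'=(1+\tau)/2$ give
\[
W\le\min\big\{2w(\tau/2),\ K(1-\tau)^2/2\big\}.
\]
By \eqref{wasym}, the first assertion reduces to the asymptotic reverse inequality.

Consider phases with $w(\theta)+w(\theta')=O(K^{\tau/2})$, and pass to a subsequence along which $\theta,\theta'$ converge and $\tau\to\tau_0$. By \eqref{wasym}, each phase has a limit that is at most $\tau_0/2$ or equal to $1$. If $\theta\to1$, then $K^\theta(1-\theta)^2=O(K^{1/2})$, so $1-\theta=O(K^{-1/5})$ and $w(\theta)\sim K(1-\theta)^2$. The function $\psi(t)=K^t\chi(t)$ is increasing and convex, with $\psi(0)=0$. There are three cases.

\begin{itemize}
\item Neither phase tends to $1$. Then eventually $\theta+\theta'=\tau$, and both phases tend to $\tau_0/2$. By \eqref{wasym} and the convexity of $\psi$, we have $w(\theta)+w(\theta')\ge(2-o(1))w(\tau/2)$.
\item Both phases tend to $1$. Then $\tau_0=1$ and $(1-\theta)+(1-\theta')=1-\tau$. So $w(\theta)+w(\theta')\ge(1-o(1))K(1-\tau)^2/2$.
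\item Exactly one phase, say $\theta$, tends to $1$. If $\theta+\theta'=\tau$ along a subsequence, then $\tau_0=1$ and $w(\theta)\ge(1-o(1))K(1-\tau)^2$. If $\theta+\theta'=1+\tau$, then $\theta'>\tau$, which forces $\tau_0=0$ and $\theta'\to0$. Then $w(\theta')\sim\psi(\theta')\ge2\psi(\tau/2)\sim2w(\tau/2)$.
\end{itemize}

This proves the first assertion. If $0<\tau_0<1$, only the first case is possible, and
\[
\frac{w(\theta)+w(\theta')}{w(\tau/2)}\sim K^{\theta-\tau/2}+K^{\tau/2-\theta}.
\]
When $w(\theta)+w(\theta')\sim W$, the left side is at most $2+o(1)$. Hence $K^{\theta-\tau/2}\to1$, which proves the second assertion.\qed

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2021)]{ABST}
I.~Arieli, Y.~Babichenko, F.~Sandomirskiy, and O.~Tamuz. Feasible joint posterior beliefs. \emph{Journal of Political Economy}, 129, 2021.

\bibitem[Arieli et~al.(2024)]{ABS}
I.~Arieli, Y.~Babichenko, and F.~Sandomirskiy. Feasible conditional belief distributions. arXiv:2307.07672, 2024. Earlier title: Persuasion as transportation.

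\bibitem[Burdzy and Pal(2021)]{BPal}
K.~Burdzy and S.~Pal. Can coherent predictions be contradictory? \emph{Advances in Applied Probability}, 53:133--161, 2021.

\bibitem[Burdzy and Pitman(2020)]{BP}
K.~Burdzy and J.~Pitman. Bounds on the probability of radically different opinions. \emph{Electronic Communications in Probability}, 25, 2020.

\bibitem[Cichomski(2020)]{C}
S.~Cichomski. Maximal spread of coherent distributions: a geometric and combinatorial perspective. arXiv:2007.08022, 2020.

\bibitem[Cichomski and Os\k{e}kowski(2023a)]{COa}
S.~Cichomski and A.~Os\k{e}kowski. Coherent distributions on the square -- extreme points and asymptotics. arXiv:2305.09547, 2023.

\bibitem[Cichomski and Os\k{e}kowski(2023b)]{COb}
S.~Cichomski and A.~Os\k{e}kowski. On the existence of extreme coherent distributions with no atoms. arXiv:2311.08140, 2023.

\bibitem[Dawid et~al.(1995)]{DDM}
A.~P. Dawid, M.~H. DeGroot, and J.~Mortera. Coherent combination of experts' opinions. \emph{Test}, 4:263--313, 1995.

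\bibitem[Dubins and Pitman(1980)]{DP}
L.~E. Dubins and J.~Pitman. A maximal inequality for skew fields. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 52:219--227, 1980.

\bibitem[Kolotilin et~al.(2025)]{KCW}
A.~Kolotilin, R.~Corrao, and A.~Wolitzky. Persuasion and matching: optimal productive transport. \emph{Journal of Political Economy}, 133, 2025.

\bibitem[Kravchenko(2024)]{K}
E.~Kravchenko. Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375, 2024.

\bibitem[Rayo and Segal(2010)]{RS}
L.~Rayo and I.~Segal. Optimal information disclosure. \emph{Journal of Political Economy}, 118, 2010.

\bibitem[Rockafellar(1966)]{R}
R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific Journal of Mathematics}, 17, 1966.

\bibitem[Zhu(2022)]{Zhu}
T.~Zhu. \emph{Some Problems on the Convex Geometry of Probability Measures}. PhD thesis, UC Berkeley, 2022.

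\end{thebibliography}
\end{document}
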